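\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Ing}{\operatorname{Ing}}
\newcommand{\eps}{\varepsilon}
\newcommand{\gc}[1]{\lvert G_{#1}\rvert}

\title{A smaller constant in the Zhang--Yeung inequality\\ and its group-theoretic form}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1cm}

\begin{abstract}
  The inequality of Zhang and Yeung (IEEE Trans. Inf. Theory, 1998) says that four finite-valued random variables violate Ingleton's inequality by at most~$\Delta$, a sum of three conditional mutual informations.
  Nieuwboer and Pathirana (2026) proved its counterpart for subgroups of a finite group by a counting argument.
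  We show that~$\Delta$ can be replaced by~$\frac{101}{120}\Delta$, with no compensating term.
  For any four subgroups of a finite group, this improves the group-theoretic inequality by an explicit factor, which exceeds one unless three subgroup factorizations hold.
  We do not determine the optimal constant; a Gaussian example shows that it exceeds~$0.606$.
\end{abstract}

\section{Introduction}

Conditional mutual information is non-negative, and the linear inequalities that follow from this fact are said to be of Shannon type.
For four or more random variables they do not exhaust the valid inequalities.
For finite-valued random variables~$X_1,X_2,X_3,X_4$, put
\begin{align*}
  \Ing &= I(X_3:X_4|X_1) + I(X_3:X_4|X_2) + I(X_1:X_2) - I(X_3:X_4),\\
  \Delta &= I(X_3:X_4|X_1) + I(X_1:X_3|X_4) + I(X_1:X_4|X_3).
\end{align*}
Ingleton's inequality~$\Ing\geq 0$ holds for ranks of linear subspaces~\cite{Ing71}, but can fail for entropies.
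The first non-Shannon-type inequality bounds this failure.

\begin{theorem}[Zhang--Yeung~\cite{ZY98}]
  All finite-valued random variables~$X_1,X_2,X_3,X_4$ satisfy
  \begin{equation}
    \Ing + \Delta \geq 0. \tag{ZY}\label{eq:ZY}
  \end{equation}
\end{theorem}

By the work of Chan and Yeung~\cite{CY02}, every linear entropy inequality has an equivalent form for finite groups.
Given subgroups~$G_1,\d,G_4\leq G$, write~$G_I=\bigcap_{i\in I}G_i$.
If~$g\in G$ is uniformly random and~$X_i=gG_i$, then~$H(X_I)=\log(\lvert G\rvert/\gc{I})$, and~\eqref{eq:ZY} becomes
\begin{equation}
  \gc{34}^3\gc{13}^3\gc{14}^3\gc{23}\gc{24}
  \leq
  \gc{1}\gc{3}^2\gc{4}^2\gc{12}\gc{134}^4\gc{234}.
  \tag{G-ZY}\label{eq:GZY}
\end{equation}
Nieuwboer and Pathirana~\cite{NP26} gave a direct proof of~\eqref{eq:GZY}, using averaging operators on the group algebra.
Cheng et al.~\cite{Che27} then found further proofs of both forms, together with non-negative remainder terms that depend on the full distribution.

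Many other non-Shannon-type inequalities are known, including infinite families~\cite{MMRV02,Mat07} and long computer-generated lists~\cite{DFZ11,Csi13,Csi16}.
Dougherty, Freiling and Zeger~\cite{DFZ11} observed that their list implies~\eqref{eq:ZY}.
Typically, such an inequality lowers one coefficient of~\eqref{eq:ZY} and pays by raising another or by adding a new term.
For example, \cite[Eq.~(50)]{DFZ11} halves one of the three terms of~$\Delta$ but adds~$\frac32 I(X_1:X_2|X_3)$, which cannot be bounded in terms of~$\Delta$.
We show that all three coefficients can be lowered at once, at no cost.

\begin{theorem}
  \label{thm:main}
  All finite-valued random variables~$X_1,X_2,X_3,X_4$ satisfy
  \[
    \Ing + \frac{101}{120}\,\Delta \geq 0.
  \]
\end{theorem}

For subgroups, the statement reads as follows.

\begin{theorem}
  \label{thm:group}
  Let~$G$ be a finite group with subgroups~$G_1,G_2,G_3,G_4$, and set
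  \[
    K=\frac{\gc1}{\lvert G_{13}G_{14}\rvert}\cdot\frac{\gc3}{\lvert G_{13}G_{34}\rvert}\cdot\frac{\gc4}{\lvert G_{14}G_{34}\rvert}\geq 1.
  \]
  Then
  \[
    K^{19/120}\,\gc{34}^3\gc{13}^3\gc{14}^3\gc{23}\gc{24}
    \leq
    \gc{1}\gc{3}^2\gc{4}^2\gc{12}\gc{134}^4\gc{234}.
  \]
  In particular, equality in~\eqref{eq:GZY} forces~$G_1=G_{13}G_{14}$, $G_3=G_{13}G_{34}$ and~$G_4=G_{14}G_{34}$.
\end{theorem}

Let~$\kappa$ be the least constant for which~$\Ing+\kappa\Delta\geq0$ always holds.
We are not aware of an earlier proof that~$\kappa<1$.
Its value remains open: Theorem~\ref{thm:main} and Proposition~\ref{prop:lower} give~$0.606<\kappa<0.842$.
In Section~\ref{sec:consequences} we use computations of Chang~\cite{Cha26} to show that Theorem~\ref{thm:main} follows neither from the list in~\cite{DFZ11} nor from the list in~\cite{Csi16}.
That test is inconclusive for their union and for the preprint list~\cite{Csi13}.

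Our proof works with entropies and, unlike that of~\cite{NP26}, relies on the copy lemma of Zhang and Yeung (see~\cite[Lem.~2]{DFZ11}).
We first eliminate~$X_2$ by the argument of Makarychev, Makarychev, Romashchenko and Vereshchagin~\cite{MMRV02}.
It then remains to find an auxiliary variable that captures much of the information common to a triple~$(X,Y,Z)$.
The usual choice is a copy~$Z'$ of~$Z$ over~$(X,Y)$.
We also take a copy~$Y'$ of~$Y$ over~$(X,Z)$ and consider~$I(Y':Z')$.
If this quantity is small, a suitable copy of~$X$ is a better auxiliary variable.
If it is large, we gain by conditioning on~$Z'$.
A second construction, with three copies of~$Z$, compensates for the error term in this dichotomy.

Two ingredients have clear precedents.
Lemma~\ref{lem:reflection} is an entropic relative of the estimates for traces of four averaging operators in~\cite{NP26}.
Applying a known inequality after conditioning on a copy is the device behind the infinite families of Mat\'u\v{s}~\cite{Mat07}.

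\section{Preliminaries}
\label{sec:prelims}

Random variables are finite-valued unless stated otherwise, and juxtaposition denotes a tuple.
A \emph{copy of~$P$ over~$Q$} is a new variable~$P'$ such that~$(P',Q)$ is distributed as~$(P,Q)$ and, given~$Q$, the variable~$P'$ is independent of all variables introduced before it.
It is obtained by sampling from the conditional law of~$P$ given~$Q$.
The law of~$(P,P',Q)$ is invariant under exchanging~$P$ and~$P'$.

We use two identities throughout.
The chain rule gives
\begin{equation}
  \label{eq:chain}
  I(A:B|CD)+I(A:C|D)=I(A:B|D)+I(A:C|BD).
\end{equation}
Thus conditioning on~$C$ raises~$I(A:B|D)$ by at most~$I(A:C|BD)$, and lowers it by at most~$I(A:C|D)$.
Expanding into entropies gives
\begin{equation}
  \label{eq:four}
  \begin{split}
  &I(A:B)-I(A:B|C)-I(A:B|D)+I(A:B|CD)\\
  &\qquad=I(C:D)-I(C:D|A)-I(C:D|B)+I(C:D|AB).
  \end{split}
\end{equation}

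For a triple~$T=(X,Y,Z)$ and a variable~$R$ jointly distributed with it, define
\begin{align*}
  m(T)&=I(X:Y)-I(X:Y|Z),\\
  \Delta(T)&=I(X:Y|Z)+I(X:Z|Y)+I(Y:Z|X),\\
  \theta_T(R)&=I(R:X)+I(R:Y)+I(R:Z)-2I(R:XYZ).
\end{align*}
Taking the supremum over all such~$R$, set
\[
  \Theta(T)=\sup_R\theta_T(R),\qquad \delta(T)=m(T)-\Theta(T).
\]
Note that~$0\leq\Theta(T)\leq H(X)$.
The quantities~$m,\Delta,\Theta,\delta$ depend only on the law of~$T$ and are symmetric in its three entries.
We omit~$T$ when it is clear from the context.

The first lemma is a reformulation of the argument in~\cite{MMRV02}.

\begin{lemma}
  \label{lem:reduction}
  We have~$\Ing\geq-\delta(X_3,X_4,X_1)$.
\end{lemma}
\begin{proof}
  Write~$(X,Y,Z,W)=(X_3,X_4,X_1,X_2)$, so that~$\Ing=I(X:Y|W)+I(Z:W)-m$.
  Given~$R$, couple it with~$W$ so that the two are independent given~$XYZ$.
  Then~$I(R:XYZW)=I(R:XYZ)$.
  By~\eqref{eq:chain},
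  \begin{align*}
    I(R:X)+I(R:Y)\leq I(R:XW)+I(R:YW)&\leq I(R:XYW)+I(R:W)+I(X:Y|W),\\
    I(R:W)+I(R:Z)&\leq I(R:ZW)+I(Z:W).
  \end{align*}
  Adding these gives~$\theta(R)\leq I(X:Y|W)+I(Z:W)$.
\end{proof}

Next is the standard tensorization property of quantities such as~$\Theta$.

\begin{lemma}
  \label{lem:tensor}
  If~$T=(X,Y,Z)$ and~$T^*=(X^*,Y^*,Z^*)$ are independent, then
  \[
    \Theta(XX^*,YY^*,ZZ^*)\leq\Theta(T)+\Theta(T^*).
  \]
\end{lemma}
\begin{proof}
  For every~$R$ we have~$I(R:XX^*)\leq I(R:X)+I(RT:X^*)$, and likewise for the other two entries.
  Independence gives~$I(R:TT^*)=I(R:T)+I(RT:T^*)$.
  Hence the value of~$\theta(R)$ for the combined triple is at most~$\theta_T(R)+\theta_{T^*}(RT)$.
\end{proof}

The following lemma turns a coupling of two versions of the pair~$(Y,Z)$ into a lower bound on~$\Theta$.

\begin{lemma}
  \label{lem:reflection}
  Suppose that~$(X,E)$ and~$(X,F)$ are both distributed as~$(X,(Y,Z))$.
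  Then
  \[
    I(E:F)-2I(E:F|X)\leq\Theta+I(X:Y|Z)+I(X:Z|Y).
  \]
\end{lemma}
\begin{proof}
  Let~$X'$ be a copy of~$X$ over~$EF$, and regard~$(X,E)$ as a triple.
  Since~$(X',E)$ is distributed as~$(X,E)$,
  \begin{align*}
    \Theta\geq\theta_{(X,E)}(X')&=I(X:X')+I(X:Y)+I(X:Z)-2I(X:YZ)-2I(X:X'|E)\\
    &=I(X:X')-2I(X:X'|E)-I(X:Y|Z)-I(X:Z|Y).
  \end{align*}
  The same holds with~$F$ in place of~$E$.
  Average the two bounds.
  As~$I(X:X'|EF)=0$, identity~\eqref{eq:four} gives
  \[
    I(X:X')-I(X:X'|E)-I(X:X'|F)=I(E:F)-2I(E:F|X)+I(E:F|XX'),
  \]
  and the last term is non-negative.
\end{proof}

We draw two corollaries.
Averaging the first over the orderings of the triple recovers~\eqref{eq:ZY}; we do not claim that its four-variable consequences are new.

\begin{corollary}
  \label{cor:base}
  Every triple satisfies~$\delta\leq 2I(X:Y|Z)+\frac12I(X:Z|Y)+\frac12I(Y:Z|X)$.
\end{corollary}
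\begin{proof}
  Let~$Z'$ be a copy of~$Z$ over~$XY$.
  Let~$Y_1$ be a copy of~$Y$ over~$XZ$, and~$Y_2$ a copy of~$Y$ over~$XZ'$.
  For~$E=(Y_1,Z)$ and~$F=(Y_2,Z')$ we have~$I(E:F)\geq I(Z:Z')$ and~$I(E:F|X)=I(Z:Z'|X)$.
  Lemma~\ref{lem:reflection} therefore gives
  \[
    I(Z:Z')-2I(Z:Z'|X)\leq\Theta+I(X:Y|Z)+I(X:Z|Y).
  \]
  Average this with the inequality obtained by exchanging~$X$ and~$Y$.
  By~\eqref{eq:four}, the left-hand side becomes
  \begin{equation}
    \label{eq:onecopy}
    I(Z:Z')-I(Z:Z'|X)-I(Z:Z'|Y)=m-I(X:Y|Z)+I(X:Y|ZZ'),
  \end{equation}
  which is at least~$m-I(X:Y|Z)$.
\end{proof}

\begin{corollary}
  \label{cor:condition}
  For any~$R$ jointly distributed with~$(X,Y,Z)$, put
  \[
    c(R)=I(R:X|YZ)+I(R:Y|XZ)+I(R:Z|XY).
  \]
  Then
  \begin{align}
    \delta&\leq c(R)+I(X:Y|R)-I(X:Y|ZR),\label{eq:condA}\\
    \delta&\leq c(R)+2I(X:Y|ZR)+\tfrac12I(X:Z|YR)+\tfrac12I(Y:Z|XR),\label{eq:condB}
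  \end{align}
  and the same holds after any permutation of~$X,Y,Z$.
\end{corollary}
\begin{proof}
  Let~$T_\rho$ be the triple conditioned on~$R=\rho$, and let~$\mathbb{E}$ denote the average over~$\rho$.
  Expanding into entropies shows that
  \[
    m(T)-\theta_T(R)=c(R)+\mathbb{E}\,m(T_\rho),
  \]
  which proves~\eqref{eq:condA}.
  For a further variable~$R'$, the chain rule gives~$\theta_T(RR')=\theta_T(R)+\mathbb{E}\,\theta_{T_\rho}(R')$.
  We may choose~$R'$ separately for each~$\rho$, so~$\Theta(T)\geq\theta_T(R)+\mathbb{E}\,\Theta(T_\rho)$.
  Hence~$\delta(T)\leq c(R)+\mathbb{E}\,\delta(T_\rho)$.
  Applying Corollary~\ref{cor:base} to each~$T_\rho$ proves~\eqref{eq:condB}.
\end{proof}

\section{The proof of the strengthened inequality}
\label{sec:proof}

By Lemma~\ref{lem:reduction}, it suffices to show that~$120\delta\leq101\Delta$ for every triple.
Call a triple \emph{symmetric} if permuting its entries preserves its law, up to relabelling the values of each entry.
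We will reduce to this case at the end.
In the five lemmas of this section, $(X,Y,Z)$ is a symmetric triple.

Let~$Z'$ be a copy of~$Z$ over~$XY$, and put
\[
  r=I(X:Y|Z)=\Delta/3,\qquad \eps=I(Z:Z'|X)=I(Z:Z'|Y),\qquad \alpha=I(X:Y|ZZ').
\]
These numbers do not change when the roles of~$X,Y,Z$ are permuted.
From~$I(Z':XZ|Y)=I(Z':YZ|X)=r$ and~\eqref{eq:onecopy} we get
\begin{equation}
  \label{eq:basic}
  I(Z':X|YZ)=I(Z':Y|XZ)=r-\eps,\qquad I(Z:Z')=m-r+2\eps+\alpha.
\end{equation}
We prove three upper bounds on~$\delta$ in terms of~$r,\eps,\alpha$.
The first is the one-copy proof of~\eqref{eq:ZY} from~\cite[Thm.~3]{DFZ11}, with part of its slack retained.

\begin{lemma}
  \label{lem:first}
  We have~$\delta\leq3r-2\eps-\alpha$.
\end{lemma}
\begin{proof}
  Apply~\eqref{eq:condA} with~$R=Z'$.
  Here~$c(R)=2(r-\eps)$, $I(X:Y|R)=r$ and~$I(X:Y|ZR)=\alpha$.
\end{proof}

For the second bound, we need to limit the information that a variable can share with two entries of the triple.

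\begin{lemma}
  \label{lem:pair}
  Every~$R$ jointly distributed with~$(X,Y)$ satisfies
  \[
    5I(R:X)+5I(R:Y)-8I(R:XY)\leq2\Theta-\delta+3r.
  \]
  The same holds for the other two pairs of entries.
\end{lemma}
\begin{proof}
  Adjoin~$Z$ so that it is independent of~$R$ given~$XY$.
  Write~$p=I(R:X)+I(R:Y)$ and~$q=I(R:XY)=I(R:XYZ)$.
  Then
  \[
    c(R)=2q-I(R:XZ)-I(R:YZ)\leq2q-p.
  \]
  By~\eqref{eq:chain}, both~$I(X:Z|YR)$ and~$I(Y:Z|XR)$ are at most~$r$.
  The definition of~$\Theta$ gives~$I(R:Z)\leq\Theta+2q-p$, so
  \[
    I(X:Y|ZR)=r+q+I(R:Z)-I(R:XZ)-I(R:YZ)\leq r+\Theta+3q-2p.
  \]
  Substituting into~\eqref{eq:condB} yields~$\delta\leq3r+2\Theta+8q-5p$.
\end{proof}

\begin{lemma}
  \label{lem:second}
  We have~$8\delta\leq20r+4\eps-5\alpha$.
\end{lemma}
\begin{proof}
  In addition to~$Z'$, let~$Y'$ be a copy of~$Y$ over~$XZ$.
  The joint law is~$p(x,y,z)\,p(z'|x,y)\,p(y'|x,z)$, so the construction treats~$Y$ and~$Z$ alike.
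  Put
  \[
    j=I(Z':Y'Z)=I(Y':YZ'),\qquad k=I(Y':Z').
  \]

  We first bound~$j$ from below.
  Since~$I(Z':XYY'Z)=I(Z':XY)=m+2r$,
  \[
    j=m+2r-I(Z':X|Y'Z)-I(Z':Y|XY'Z).
  \]
  Using~$I(Y':Z'|XYZ)=0$ together with~\eqref{eq:chain} and~\eqref{eq:basic}, we find
  \begin{align*}
    I(Z':Y|XY'Z)&\leq I(Z':Y|XZ)=r-\eps,\\
    I(Z':X|Y'Z)&\leq I(Y:X|Y'Z)+I(Z':X|YY'Z)\\
    &\leq I(Y':X|YZ)+I(Z':X|YZ)=2(r-\eps).
  \end{align*}
  Therefore
  \begin{equation}
    \label{eq:j}
    j\geq m-r+3\eps.
  \end{equation}

  Next we bound~$k$ from below.
  Let~$\tilde Z$ be a copy of~$Z$ over~$XY'Z'$, and take~$E=(Y,Z')$ and~$F=(Y',\tilde Z)$.
  Both~$(X,E)$ and~$(X,F)$ are distributed as~$(X,(Y,Z))$.
  By the chain rule,
  \[
    I(E:F)=I(Z':Y'\tilde Z)+I(Y':YZ')-I(Y':Z')+I(Y:\tilde Z|Y'Z')\geq2j-k.
  \]
  The same identity holds conditionally on~$X$, and then its last term vanishes.
  Since~$I(Y':Z'|XZ)=I(Y':Z'|XY)=0$, we obtain
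  \[
    I(E:F|X)\leq I(Z':Y'Z|X)+I(Y':YZ'|X)=2\eps.
  \]
  Lemma~\ref{lem:reflection} now gives
  \begin{equation}
    \label{eq:klower}
    2j-k-4\eps\leq\Theta+2r.
  \end{equation}

  Finally we bound~$k$ from above.
  Lemma~\ref{lem:pair}, applied to the pair~$(Y',Z)$ with~$R=Z'$, gives
  \begin{equation}
    \label{eq:kupper}
    5k+5I(Z:Z')-8j\leq2\Theta-\delta+3r.
  \end{equation}
  Adding five times~\eqref{eq:klower} to~\eqref{eq:kupper} eliminates~$k$:
  \[
    2j+5I(Z:Z')-20\eps\leq7\Theta-\delta+13r.
  \]
  By~\eqref{eq:basic} and~\eqref{eq:j}, the left-hand side is at least~$7m-7r-4\eps+5\alpha$.
  As~$m-\Theta=\delta$, the lemma follows.
\end{proof}

Lemmas~\ref{lem:first} and~\ref{lem:second} already give~$10\delta\leq26r$, and hence the constant~$13/15$.
To do better, we construct a copy of~$X$ over three copies of~$Z$ and three copies of~$Y$.

\begin{lemma}
  \label{lem:coupling}
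  There is a joint law of~$(X,X',Y,Z_0,Z_1)$, invariant under each of the exchanges~$X\leftrightarrow X'$ and~$Z_0\leftrightarrow Z_1$, such that~$(X,Y,Z_0,Z_1)$ is distributed as~$(X,Y,Z,Z')$ and
  \[
    I(X:X'|YZ_0Z_1)+I(X':Z_1|XZ_0)+2I(X':Y|XZ_0Z_1)\leq r-\eps+3\alpha.
  \]
\end{lemma}
\begin{proof}
  Let~$Z_0,Z_1,Z_2$ be successive copies of~$Z$ over~$XY$, and put
  \[
    \eta=I(Z_1:Z_2|XZ_0)=I(Z_1:Z_2|YZ_0).
  \]
  Then~$I(X:Z_2|YZ_0Z_1)=r-I(Z_2:Z_0Z_1|Y)=r-\eps-\eta$, so
  \begin{equation}
    \label{eq:thirdcopy}
    I(X:Z_2|Z_0Z_1)\leq I(X:YZ_2|Z_0Z_1)=\alpha+r-\eps-\eta.
  \end{equation}
  For~$ij=01,02,12$ in turn, let~$Y_{ij}$ be a copy of~$Y$ over~$XZ_iZ_j$.
  Discard~$Y$, put
  \[
    S=(Z_0,Z_1,Z_2,Y_{01},Y_{02},Y_{12}),\qquad P=(Y_{01},Z_0,Z_1),
  \]
  and let~$X'$ be a copy of~$X$ over~$S$.
  The law of~$(X,X',S)$ is invariant under~$X\leftrightarrow X'$ and under permutations of~$\{0,1,2\}$.
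  We show that~$(X,X',P)$ satisfies the required inequality.

  Given~$XZ_iZ_j$, the variable~$Y_{ij}$ is independent of the other entries of~$S$.
  By~\eqref{eq:chain} and~\eqref{eq:thirdcopy}, this implies
  \begin{align*}
    I(X:S|P)&=I(X:Z_2|P)+I(X:Y_{02}|PZ_2)+I(X:Y_{12}|PZ_2Y_{02})\\
    &\leq I(X:Z_2|Z_0Z_1)+I(X:Y_{02}|Z_0Z_2)+I(X:Y_{12}|Z_1Z_2)\\
    &\leq r-\eps-\eta+3\alpha.
  \end{align*}
  The same independence gives~$I(Z_2:Y_{01}Z_1|XZ_0)=\eta$.
  Using~\eqref{eq:chain} in the other direction, and then permuting indices,
  \begin{align*}
    I(X':S|XP)&=I(X':Z_2|XP)+I(X':Y_{02}|XPZ_2)+I(X':Y_{12}|XPZ_2Y_{02})\\
    &\geq I(X':Z_2|XZ_0)-\eta+I(X':Y_{02}|XZ_0Z_2)+I(X':Y_{12}|XZ_1Z_2)\\
    &=I(X':Z_1|XZ_0)-\eta+2I(X':Y_{01}|XZ_0Z_1).
  \end{align*}
  The claim follows from these two estimates and the identity
  \[
    I(X:S|P)=I(X':XS|P)=I(X:X'|P)+I(X':S|XP).\qedhere
  \]
\end{proof}

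\begin{lemma}
  \label{lem:third}
  We have~$7\delta\leq18r-15\eps+21\alpha$.
\end{lemma}
\begin{proof}
  For the law in Lemma~\ref{lem:coupling}, put~$a=I(X:X'|YZ_0Z_1)$ and
  \begin{align*}
    b&=I(X':Z_1|XYZ_0), & s&=I(X':Y|XZ_0Z_1), & u&=I(X':Z_1|XZ_0),\\
    t&=I(X':Z_0|XY), & w&=I(X':Y|XZ_0), & v&=I(X':Z_0|X).
  \end{align*}
  The two exchange symmetries will be used without comment.
  From~\eqref{eq:chain}, with~$I(Z_0:Z_1|XY)=0$ and~$I(Z_0:Z_1|X)=\eps$, we get
  \begin{equation}
    \label{eq:relations}
    w=u+s-b,\qquad t\leq b,\qquad v\leq u+\eps.
  \end{equation}
  We apply Corollary~\ref{cor:condition} to the triple~$(X,Y,Z_0)$ with two choices of~$R$.

  First take~$R=X'$.
  By~\eqref{eq:chain} and~\eqref{eq:basic}, $I(X:X'|YZ_0)=r-\eps+a-b$.
  Thus~$c(R)=r-\eps+a-b+w+t$.
  Moreover~$I(Y:Z_0|R)=r$, and
  \[
    I(X:Y|Z_0R)=w,\qquad I(X:Z_0|YR)=t,\qquad I(Y:Z_0|XR)=r+t-v.
  \]
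  Using~\eqref{eq:condA} for the pair~$(Y,Z_0)$, and~\eqref{eq:condB} with weight~$2$ on~$I(X:Z_0|YR)$, gives
  \begin{align}
    \delta&\leq r-\eps+a-b+w+v,\label{eq:u1}\\
    \delta&\leq\tfrac32r-\eps+a-b+\tfrac32w+\tfrac72t-\tfrac12v.\label{eq:u2}
  \end{align}

  Now take~$R=(X',Z_1)$.
  The three terms of~$c(R)$ are~$r-\eps+a$, $r-\eps+s$ and~$b$, while
  \[
    I(X:Y|Z_0R)=s,\qquad I(X:Z_0|YR)=b,\qquad I(Y:Z_0|XR)=r-\eps+b-u.
  \]
  Using~\eqref{eq:condB} with weight~$2$ on~$I(X:Y|Z_0R)$ gives
  \begin{equation}
    \label{eq:u3}
    \delta\leq\tfrac52(r-\eps)+a+2b+3s-\tfrac12u.
  \end{equation}

  Add~\eqref{eq:u1}, \eqref{eq:u2} and~\eqref{eq:u3} with weights~$3,2,2$, and then apply~\eqref{eq:relations}:
  \begin{align*}
    7\delta&\leq11r-10\eps+7a-b+6w+2v+7t+6s-u\\
    &\leq11r-8\eps+7a+7u+12s.
  \end{align*}
  Since~$s\geq0$, Lemma~\ref{lem:coupling} bounds~$7a+7u+12s$ by~$7(r-\eps+3\alpha)$.
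\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  For a symmetric triple, add Lemmas~\ref{lem:first}, \ref{lem:second} and~\ref{lem:third} with weights~$1,4,1$.
  This gives~$40\delta\leq101r-\eps$, and hence~$120\delta\leq101\Delta$.

  Now let~$T=(T_1,T_2,T_3)$ be arbitrary.
  Take independent triples~$T^\sigma$, indexed by~$\sigma\in S_3$, each distributed as~$T$.
  Define~$\hat T$ by~$\hat T_i=(T^\sigma_{\sigma(i)})_{\sigma\in S_3}$.
  Permuting the entries of~$\hat T$ by~$\pi$ amounts to the reindexing~$\sigma\mapsto\sigma\pi$, so~$\hat T$ is symmetric.
  We have~$m(\hat T)=6m(T)$ and~$\Delta(\hat T)=6\Delta(T)$, while~$\Theta(\hat T)\leq6\Theta(T)$ by Lemma~\ref{lem:tensor}.
  Therefore
  \[
    6\delta(T)\leq\delta(\hat T)\leq\frac{101}{120}\Delta(\hat T)=6\cdot\frac{101}{120}\Delta(T).
  \]
  Taking~$T=(X_3,X_4,X_1)$ and applying Lemma~\ref{lem:reduction} completes the proof.
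\end{proof}

We chose small weights for readability.
The weights~$9,57,14$ cancel both~$\eps$ and~$\alpha$, and give the slightly smaller constant~$473/563$.

\begin{proof}[Proof of Theorem~\ref{thm:group}]
  Let~$X_i=gG_i$ for a uniformly random~$g\in G$.
  Then
  \[
    I(X_3:X_4|X_1)=\log\frac{\gc1\gc{134}}{\gc{13}\gc{14}}=\log\frac{\gc1}{\lvert G_{13}G_{14}\rvert},
  \]
  and similarly for the other two terms of~$\Delta$, so~$\Delta=\log K$.
  The ratio of the right-hand side of~\eqref{eq:GZY} to its left-hand side has logarithm~$\Ing+\Delta$.
  By Theorem~\ref{thm:main}, this is at least~$\frac{19}{120}\log K$.
  Equality in~\eqref{eq:GZY} therefore forces each of the three factors of~$K$ to equal one.
\end{proof}

\section{Limits and consequences}
\label{sec:consequences}

We begin with a lower bound on~$\kappa$.
The number~$27/16$ below is the known extremal Ingleton ratio for positive definite matrices; see~\cite{BB26,Sen26}.

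\begin{proposition}
  \label{prop:lower}
  We have~$\kappa\geq\log(27/16)/\log(64/27)>0.606$.
\end{proposition}
\begin{proof}
  Let~$v_1,v_3,v_4\in\mathbb{R}^2$ form an equilateral triangle of side one, and put~$v_2=v_3+v_4-v_1$.
  Let~$\xi_i=\lambda L+\langle v_i,N\rangle$, where~$L\in\mathbb{R}$ and~$N\in\mathbb{R}^2$ are independent standard Gaussians.
  Write~$D_I$ for the covariance determinant of~$(\xi_i)_{i\in I}$.
  As~$\lambda\to\infty$, the ratio~$D_I/\lambda^2$ tends to~$3$ for~$I=12$, to~$1$ for all other pairs and for singletons, and to~$3/4$ for~$I=134,234$.
  Hence
  \begin{align*}
    \Ing&=\frac12\log\frac{D_{13}D_{14}D_{23}D_{24}D_{34}}{D_3D_4D_{12}D_{134}D_{234}}\longrightarrow\frac12\log\frac{16}{27},\\
    \Delta&=\frac12\log\frac{(D_{13}D_{14}D_{34})^2}{D_1D_3D_4D_{134}^3}\longrightarrow\frac12\log\frac{64}{27}.
  \end{align*}
  For fixed~$\lambda>0$, both expressions are linear combinations of finite unconditional mutual informations.
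  They are therefore limits of the corresponding expressions for finer and finer finite quantizations of the~$\xi_i$.
\end{proof}

We next compare Theorem~\ref{thm:main} with the tabulated inequalities.
Let~$\Delta'=\Delta(X_3,X_4,X_2)$ and~$h=H(X_1X_2X_3X_4)$.
Expanding into entropies gives
\begin{align*}
  h+4\Ing-\Delta-\Delta'={}&I(X_1:X_2)+2I(X_1:X_2|X_3)+2I(X_1:X_2|X_4)\\
  &+3I(X_3:X_4|X_1X_2)+\sum_{i=1}^4H\bigl(X_i\,|\,(X_j)_{j\neq i}\bigr)\geq0.
\end{align*}
So the Shannon inequalities and two instances of Theorem~\ref{thm:main} imply~$-\Ing\leq\frac{101}{644}h$.
Chang~\cite[Sec.~V]{Cha26} computed the exact maximum of~$-\Ing/h$ subject to the Shannon inequalities and all permutations of a given list.
It is~$3/19$ for the~$214$ inequalities of~\cite{DFZ11}, and~$59/376$ for the~$264$ inequalities of~\cite{Csi16}.
Both values exceed~$101/644$, so neither list implies Theorem~\ref{thm:main}.

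For the union of these lists, and for the list in~\cite{Csi13}, the maximum is~$5/32$ and this test gives no conclusion.
We have not examined those lists entry by entry.
Chang's derivation of~$5/32$ uses inequalities containing the additional term~$I(X_1:X_2|X_3)$, which do not bound~$\kappa$.
Theorem~\ref{thm:main} does not improve Chang's bound~$-\Ing\leq\frac{19}{124}h$.
Conversely, a bound in terms of~$h$ says nothing about~$\kappa$, since appending independent randomness to~$X_2$ increases~$h$ without changing~$\Ing$ or~$\Delta$.

Finally, any constant below one in~\eqref{eq:ZY} lowers the exponent~$11/6$ in the sums-differences theorem of Katz and Tao~\cite{KT99}.
Farnamfar~\cite{Far26} has recently applied conditional copies directly to the sums-differences problem, and we do not claim that the following exponent is a record.

\begin{corollary}
  Let~$A,B$ be finite sets of integers and let~$\Gamma\subseteq A\times B$.
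  Suppose that each of~$A$, $B$ and~$\{a+b:(a,b)\in\Gamma\}$ has at most~$N$ elements.
  Then~$\{a-b:(a,b)\in\Gamma\}$ has at most~$N^{402/221}$ elements.
\end{corollary}
\begin{proof}
  Suppose there are~$M\geq1$ differences.
  Choose one pair in~$\Gamma$ for each, and let~$(U,V)$ be uniform on the chosen pairs.
  Then~$H(UV)=H(U-V)=\log M$.
  Reduce modulo an integer large enough to keep distinct values of~$U$, $V$, $U+V$ and~$U-V$ distinct, and let~$L$ be an independent uniform residue.
  For~$(X_1,X_2,X_3,X_4)=(L,L+U-V,L+U,L-V)$,
  \begin{align*}
    \Ing&=2I(U:V)+H(U+V)-H(U-V)\leq5\log N-3\log M,\\
    \Delta&=2H(U)+2H(V)+2H(U+V)-3H(UV)\leq6\log N-3\log M.
  \end{align*}
  Theorem~\ref{thm:main} gives~$663\log M\leq1206\log N$.
\end{proof}

\vspace{1em}
\noindent
\textbf{AI Usage Declaration.}
The results and text of this paper were produced by an AI system.
The proofs have not been machine-checked.

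\end{document}
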